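\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\ii}{\mathbb{I}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\tc}{\widetilde\chi}

\begin{document}
\title[Chi-square statistics of Markov chains without mixing]
{Limit laws and moderate deviations for the chi-square statistics of Markov chains: a sharp threshold without mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Pearson's statistic for the transition counts of a Markov chain, or of a finite-state Markov source, with $m$ states, at least two transitions from each state, and $d$ degrees of freedom. The model may change with the sample size, and neither mixing nor stationarity is assumed. Suppose that, outside an event of negligible probability, all expected counts computed from the observed row totals are at least $\lambda$. Suppose also that $\lambda\gg\log^3(1/p_{\min})$, where $p_{\min}$ is the smallest positive transition probability. We prove that the chi-square approximation holds if $\lambda\gg m/\sqrt d$, and that the moderate deviation principle holds at a scale $1\ll b\ll\sqrt d$ if $\lambda\gg m/(b\sqrt d)+b^3/\sqrt d$. An explicit family of sources shows that the terms $m/\sqrt d$ and $m/(b\sqrt d)$ cannot be improved in general. Both terms disappear after a simple correction which uses the last transition out of each state. These results follow from a nonasymptotic coupling with absolute constants.
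\end{abstract}

\keywords{Pearson chi-square statistic, Markov chain, moderate deviation principle, strong approximation.}
\subjclass[2020]{60F10, 60J10, 62M02, 62E17}
\maketitle

\section{Introduction}
Pearson's test \cite{Pearson} is calibrated by a limit theorem for independent observations on a fixed alphabet. Texts, genomes and other sequential data depart from this model in two ways. The law of the next symbol depends on a context, and the number of contexts grows with the length of the sample. The data themselves then decide how often each context is sampled. We ask when the usual calibration survives.

Consider a \emph{Markov source} with states $1,\dots,m$. State $i$ has an alphabet $A_i$ of size $d_i+1\ge2$ and a probability vector $(p_{ij})_{j\in A_i}$ with positive entries. The initial state $X_0$ has an arbitrary law. Given the past, if $X_{t-1}=i$, the source emits the letter $\xi_t=j$ with probability $p_{ij}$ and moves to $X_t=\phi(i,j)$, where $\phi$ is a given map. An ordinary Markov chain is the case $\phi(i,j)=j$, and independent sampling is the case $m=1$. Markov chains of higher order are also included. Put
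$$
N_{ij}=\sum_{t=1}^n\ii\{X_{t-1}=i,\ \xi_t=j\},\qquad N_i=\sum_{j\in A_i}N_{ij},\qquad d=\sum_{i=1}^m d_i .
$$
The chi-square statistic and the smallest expected count are
\begin{equation}\label{chi}
\chi_n^2=\sum_{i=1}^m\chi^2_{n,i},\qquad
\chi^2_{n,i}=\sum_{j\in A_i}\frac{(N_{ij}-N_ip_{ij})^2}{N_ip_{ij}},\qquad
\Lambda_n=\min_{i,j}N_ip_{ij}.
\end{equation}

For $m=1$ and a growing alphabet there is a large literature. Tumanyan \cite{Tum}, Holst \cite{Holst} and Morris \cite{Morris} proved asymptotic normality under various conditions on the expected counts. Rempa{\l}a and Weso{\l}owski \cite{RW} described the passage from Gaussian to Poisson limits. Kallenberg \cite{Kal} and Mirakhmedov \cite{Mir} obtained moderate and large deviation theorems. Yu and Miao \cite{YM}, whose paper is our starting point, were motivated by adaptive sampling. They used a martingale argument to prove a moderate deviation principle for independent observations.

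For a fixed ergodic chain, the chi-square theory is due to Bartlett \cite{Bar}, Anderson and Goodman \cite{AG} and Billingsley \cite{Bil}. Whittle \cite{Whi} found the exact law of the transition counts. Su, Banerjee and Klabjan \cite{SBK} extended the chi-square test to controlled chains on a fixed state space, under recurrence and mixing conditions. Majumder, Martin and Lahiri \cite{MML} proved a central limit theorem for irreducible aperiodic chains whose order grows with $n$. Wolfer and Kontorovich \cite{WK} and Chan, Ding and Li \cite{CDL} treated identity testing on large state spaces, with results on sample complexity rather than on the null law of \eqref{chi}.

The classical argument replaces each $N_i$ by a deterministic number, which requires the chain to equilibrate. Some structure is certainly needed. An experimenter who may choose the state at every step can make $\chi_n^2$ large by optional stopping while keeping all expected counts large.

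In this paper we show that, for a Markov source, a lower bound on the observable quantity $\Lambda_n$ is enough. Suppose that $\Lambda_n\ge\lambda$ outside a negligible event, and that $\lambda$ satisfies the logarithmic condition \eqref{con1} below. We prove that the dependence between the row totals and the rows shifts $\chi_n^2$ by at most a constant times $m/\lambda$, apart from an error which is small compared with $\sqrt d$. We show that a shift of this order does occur, and we remove it by an explicit correction. The main difficulty is that each degree of freedom carries an error of order $\lambda^{-1/2}$. Adding these errors would require $\lambda\gg d$. We show that they cancel as if they were independent, although the row totals need not even obey a law of large numbers.

\section{Main results}
Let $T_i$ be the last letter emitted at state $i$ up to time $n$. Define the \emph{last-exit corrected statistic} by
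\begin{equation}\label{cor}
\tc_n^2=\sum_{i=1}^m\tc^2_{n,i},\qquad
\tc^2_{n,i}=\frac{N_i}{N_i-1}\left(\chi^2_{n,i}+1-\frac{N_{iT_i}}{N_ip_{iT_i}}\right).
\end{equation}
By convention $\tc^2_{n,i}=\chi^2_{n,i}$ if $N_i=1$, and $\tc^2_{n,i}=\chi^2_{n,i}=d_i$ if $N_i=0$. Write $p_{\min}=\min_{i,j}p_{ij}$, and for $\lambda\ge16$ and $t\ge1$ put
$$
L=\log\frac{\lambda}{p_{\min}},\qquad
\varepsilon(t)=\sqrt{\frac{t\,(dL+mL^3)}{\lambda}}+\frac{t^{3/2}}{\sqrt\lambda}+\frac{t^2}{\lambda}.
$$

\begin{thm}\label{thm1}
There is an absolute constant $C$ with the following property. For every Markov source, every initial law and every $n$, one can define on an extension of the probability space a chi-square variable $W$ with $d$ degrees of freedom such that, for all $t\ge1$ and all $\lambda\ge16$ with $\lambda\ge L$,
\begin{align}
\pp\left(|\tc_n^2-W|>C\varepsilon(t),\ \Lambda_n\ge\lambda\right)&\le Ce^{-t},\label{main1}\\
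\pp\left(|\chi_n^2-W|>C\varepsilon(t)+C\frac m\lambda,\ \Lambda_n\ge\lambda\right)&\le Ce^{-t}.\label{main2}
\end{align}
\end{thm}

In the next two theorems, limits are taken along an arbitrary sequence of sources, initial laws and sample sizes. All of $n,m,d,p_{\min},\lambda$ and $b$ may vary along the sequence.

\begin{thm}\label{thm2}
Assume that
\begin{equation}\label{con1}
\lambda\to\infty,\qquad \frac{\lambda}{L+mL^3/d}\to\infty .
\end{equation}

{\rm(a)} If $\pp(\Lambda_n<\lambda)\to0$, then
$$
\sup_x\left|\pp(\tc_n^2\le x)-\pp(W\le x)\right|\to0 .
$$
The same is true of $\chi_n^2$ if, in addition,
\begin{equation}\label{con2}
\frac{\lambda\sqrt d}{m}\to\infty .
\end{equation}

{\rm(b)} Suppose that
\begin{equation}\label{con3}
b\to\infty,\qquad \frac{d}{b^2}\to\infty,\qquad \frac{\lambda\sqrt d}{b^3}\to\infty,\qquad
\frac1{b^2}\log\pp(\Lambda_n<\lambda)\to-\infty .
\end{equation}
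Then $(\tc_n^2-d)/(b\sqrt{2d})$ satisfies the large deviation principle with speed $b^2$ and rate function $x^2/2$. In particular, for every $x>0$,
$$
\frac1{b^2}\log\pp\left(\frac{\tc_n^2-d}{b\sqrt{2d}}>x\right)\to-\frac{x^2}2 .
$$
The same is true of $\chi_n^2$ if, in addition,
\begin{equation}\label{con4}
\frac{\lambda b\sqrt d}{m}\to\infty .
\end{equation}
\end{thm}

Conditions \eqref{con2} and \eqref{con4} cannot be weakened in general. Given integers $m,r,\lambda\ge2$, consider the following \emph{cyclic source} on $\zz_m$. Each state has $r$ letters, so that $d=m(r-1)$. The letter $0$ has probability $1/(r\lambda)$ and leads from $i$ to $i+1$. The other letters are equally likely and leave the state unchanged. For $r=2$ this is an ordinary Markov chain.

\begin{thm}\label{thm3}
Observe the cyclic source for $n=2mr\lambda^2$ steps. Let either $b=1$ or $b\to\infty$, and suppose that
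$$
\frac{\lambda}{b^2+\log d}\to\infty,\qquad \frac{m}{2\lambda b\sqrt{2d}}\to\gamma\in(0,\infty).
$$
If $b=1$, all hypotheses of Theorem \ref{thm2}{\rm(a)} except \eqref{con2} hold, and $(\chi_n^2-d)/\sqrt{2d}$ converges in law to $N(\gamma,1)$. If $b\to\infty$, all hypotheses of Theorem \ref{thm2}{\rm(b)} except \eqref{con4} hold, and $(\chi_n^2-d)/(b\sqrt{2d})$ satisfies the large deviation principle with speed $b^2$ and rate function $(x-\gamma)^2/2$.
\end{thm}

\begin{rem}
Since $m\le d$, condition \eqref{con1} holds whenever $\lambda/\log^3(1/p_{\min})\to\infty$. The third condition in \eqref{con3} guards against a single overloaded cell, which can destroy the Gaussian tail even for independent data (see \cite{GP}). We do not claim that this condition or \eqref{con1} is optimal.
\end{rem}

\begin{rem}
For $d\ge2$ the density of $W$ is at most $C/\sqrt d$. Taking $t=L$ in \eqref{main2} gives, for every source with $d\ge2$ and every $\lambda\ge16$,
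$$
\sup_x\left|\pp(\chi_n^2\le x)-\pp(W\le x)\right|\le\pp(\Lambda_n<\lambda)+C\left(\frac{L^2}{\sqrt\lambda}+\frac{m}{\lambda\sqrt d}\right).
$$
(The bound is trivial if $\lambda<L$.) For $\tc_n^2$ the term $m/(\lambda\sqrt d)$ can be omitted.
\end{rem}

\begin{rem}
The correction \eqref{cor} removes the bias exactly. By Lemmas \ref{prod} and \ref{bal}, for every source, every $n$ and every set $I$ of states,
$$
\ee\prod_{i\in I}\tc^2_{n,i}=\prod_{i\in I}d_i .
$$
In particular $\ee\tc_n^2=d$, and the corrected rows are uncorrelated.
\end{rem}

\begin{exa}
Let $m=1$ and $\lambda=np_{\min}$, so that $\Lambda_n=\lambda$ and $L=\log n$. Theorem \ref{thm2}(b) applies to $\chi_n^2$ when
$$
1\ll b\ll\sqrt d,\qquad np_{\min}\gg\log n+\frac{\log^3n}{d}+\frac{b^3}{\sqrt d}.
$$
The hypotheses of \cite[Theorem 2.1]{YM} imply $\log n\ll b^2\ll d$ and $np_{\min}\gg b^4$. That theorem is therefore a special case of ours.
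\end{exa}

\begin{exa}
Suppose that $(X_t)$ is irreducible with stationary law $\pi$. Let $\tau_j=\min\{t\ge1:X_t=j\}$ and $t_{\rm hit}=\max_{i,j}\ee_i\tau_j$. The Markov property gives $\ee_i\tau_j^q\le q!\,t_{\rm hit}^{q-1}\ee_i\tau_j$ for integers $q\ge1$. Hence $\ee_ie^{\theta\tau_j}\le1+\frac43\theta\,\ee_i\tau_j$ for $\theta=1/(4t_{\rm hit})$. Markov's inequality for the time of the $\lceil n\pi_j/2\rceil$-th visit to $j$ now yields
$$
\pp\left(\Lambda_n<\frac n2\min_{i,j}\pi_ip_{ij}\right)\le\frac43\,m\exp\left(-\frac n{12\,t_{\rm hit}}\right).
$$
For instance, take Markov chains with $p_{ij}\ge c/m$ for all pairs of states, where $c>0$ is fixed. The chi-square approximation for $\chi_n^2$ holds once $n\gg m^2\log m$. The moderate deviation principle holds if, in addition, $1\ll b\ll m$ and $n\gg mb^3$.
\end{exa}

\begin{exa}
Consider the walk on $\zz_m$, started at $0$, with steps $\pm1$ of probabilities $(1\pm\rho)/2$. Let $\rho=m^{-9/10}$, $n=\lceil 6m/\rho\rceil$ and $m\to\infty$. Its lift to $\zz$ is at $6m+O_\pp(m^{19/20})$ at time $n$, so the sample ends long before the walk mixes. The row totals do not concentrate: for $i=\lfloor m/2\rfloor$, the variable $\rho N_i$ converges in law to a sum of six independent standard exponential variables.

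With probability tending to one, the lift reaches $5m$ before time $n$. For $0\le y<4m$, the number of visits to $y$ before the first visit to $y+m$ is geometric, with parameter at most $2\rho$ for large $m$. These numbers are independent for the four lifts of a given state. Therefore
$$
\pp(\Lambda_n<m^{3/5})\le o(1)+m\,(6\rho m^{3/5})^4\to0 .
$$
Here $d=m$, and Theorem \ref{thm2}(a) shows that $(\chi_n^2-m)/\sqrt{2m}$ is asymptotically standard normal.
\end{exa}

\section{Proofs of main results}
The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. By conditioning, we may assume that $X_0=o$ is deterministic. For $\mu\ge1$ and $u\ge0$ put
$$
\kappa_\mu(u)=\sqrt{u/\mu}+u/\mu,\qquad \psi_\mu(u)=u\,\kappa_\mu(u).
$$
We use Bernstein's inequality in the following form. If $\bar\eta_l$ is the mean of the first $l$ terms of an i.i.d.\ sequence with values in $[0,K]$ and variance at most $v$, then
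\begin{equation}\label{bern}
\pp\left(\sup_{l\ge k}|\bar\eta_l-\ee\bar\eta_1|>\sqrt{2vu/k}+Ku/k\right)\le2e^{-u}.
\end{equation}
The supremum is allowed by Doob's inequality, because $(\bar\eta_l)$ is a reverse martingale.

As in \cite{Bil}, we generate the source from stacks. A \emph{stack} at state $i$ is a sequence $\omega_i(1),\omega_i(2),\dots$ of letters of $A_i$. The walk driven by the stacks starts at $o$ and emits $\omega_i(k)$ on its $k$-th departure from $i$. Let $S_i(k)=(S_{ij}(k))_{j\in A_i}$ be the vector of counts of the first $k$ letters. Put $R_i(k)=(S_i(k),\omega_i(k))$, where $\omega_i(0)$ is a dummy symbol. The \emph{record} of the first $n$ steps is
$$
R=(R_i(N_i))_{1\le i\le m}.
$$
It consists of the table $N=(N_{ij})$ and the last exits $T=(T_i)$, so it determines $\chi_n^2$, $\tc_n^2$ and $\Lambda_n$. A pair $(x,\tau)$ is \emph{feasible} if it is the record of some path of length $n$ from $o$. We write $x_i$ for the $i$-th row of $x$ and $|x_i|$ for its sum. If the path ends at $v$, then for every state $w$
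\begin{equation}\label{flow}
\sum_{(i,j):\,\phi(i,j)=w}x_{ij}+\ii\{w=o\}=|x_w|+\ii\{w=v\}.
\end{equation}
Moreover, iterating $i\mapsto\phi(i,\tau_i)$ from any visited state leads to $v$, since the time of the last visit increases at each step until $v$ is reached.

The first lemma is the combinatorial fact behind the BEST theorem \cite{BEST} and Whittle's formula \cite{Whi}.

\begin{lem}\label{rec}
Let $(x,\tau)$ be feasible. For arbitrary stacks, $R=(x,\tau)$ if and only if $R_i(|x_i|)=(x_i,\tau_i)$ for every $i$.
\end{lem}
\begin{proof}
Necessity is clear. For sufficiency, let $v$ be the end of a path with record $(x,\tau)$. Run the walk until it stands at a state $w$ whose first $|x_w|$ letters have all been used. Let $x'\le x$ be the table of used letters. Comparing \eqref{flow} at $w$ for $x'$ and for $x$ gives $|x_w|+1\le|x_w|+\ii\{w=v\}$, so $w=v$. Thus $y=x-x'\ge0$ has equal inflow and outflow at every state, and $|y_v|=0$. If $|y_i|>0$, then the letter $\omega_i(|x_i|)=\tau_i$ is unused, and hence $|y_{\phi(i,\tau_i)}|>0$. Iterating gives $|y_v|>0$, a contradiction. So $y=0$, the walk has made exactly $n$ steps, and its record is $(x,\tau)$.
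\end{proof}

Call a random stack at $i$ \emph{admissible} if, for every $k\ge0$, the letter $\omega_i(k+1)$ has law $(p_{ij})_j$ and is independent of the vector $S_i(k)$. Its letters need not be independent. Each $R_i(k)$ then has the same law as for an i.i.d.\ stack. In particular $S_i(k)$ is multinomial, and
\begin{equation}\label{back}
\pp(\omega_i(k)=j\mid S_i(k))=S_{ij}(k)/k .
\end{equation}
By Lemma \ref{rec}, independent admissible stacks give the record the same law as the Markov source does.

From now on the stacks are admissible, stack $i$ is defined on a probability space $\Omega_i$, and we work on the product of these spaces. An integrable process $(H_i(k))_{k\ge0}$ on $\Omega_i$ is called \emph{balanced} if
$$
\ee\big(H_i(k+1)-H_i(k)\mid S_i(k)\big)=0\qquad\text{for all }k\ge0 .
$$
It need not be adapted. For example, any integrable variable on $\Omega_i$, viewed as a process constant in $k$, is balanced. The next lemma takes the place of the optional stopping theorem.

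\begin{lem}\label{prod}
If $H_1,\dots,H_m$ are balanced, then
$$
\ee\prod_{i=1}^mH_i(N_i)=\prod_{i=1}^m\ee H_i(0).
$$
\end{lem}
\begin{proof}
For a count vector $y$ with $|y|=k$, put
$$
h_i(y,j)=\ee(H_i(k)\mid R_i(k)=(y,j)),\qquad f_i(y)=\ee(H_i(k)\mid S_i(k)=y).
$$
By Lemma \ref{rec} and independence,
\begin{equation}\label{sum}
\ee\prod_iH_i(N_i)=\sum_{(x,\tau)\ \rm feasible}\ \prod_i\pp\big(R_i(|x_i|)=(x_i,\tau_i)\big)\,h_i(x_i,\tau_i).
\end{equation}
The claimed identity is multilinear and constants are balanced. Writing $H_i=(H_i+K)-K$ with $K$ large, and rescaling, we may assume that $h_i>0$ for $|y|\le n$ and that $\ee H_i(0)=1$.

Balance means that $f_i(y)=\sum_jp_{ij}h_i(y+e_j,j)$, where $e_j$ is the $j$-th unit vector. We can therefore define new independent stacks in which, after counts $y$ with $|y|<n$, the next letter is $j$ with probability $p_{ij}h_i(y+e_j,j)/f_i(y)$. By induction on $k\le n$, the new laws of $S_i(k)$ and $R_i(k)$ have densities $f_i$ and $h_i$ with respect to the old ones. By Lemma \ref{rec}, the right side of \eqref{sum} is the total mass of the law of the record under the new stacks. It equals $1$.
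\end{proof}

We now turn this identity into an exponential inequality, in the spirit of Azuma's treatment of multiplicative systems \cite{Azuma}. Call $Y\ge0$ an \emph{$(\alpha,\beta)$-envelope on an event $B$} if there is a variable $U$ with
\begin{equation}\label{U}
U\ge1,\qquad\pp(U>1+u)\le e^{-u}\quad\text{for all }u\ge0,
\end{equation}
such that $Y\le\alpha U^2$ everywhere and $Y\le\alpha\sqrt U+\beta U$ on $B$.

\begin{lem}\label{expo}
Let $|\theta|\beta\le1/4$.

{\rm(i)} If $\ee\eta=0$ and $|\eta|\le Y$, where $Y$ is an $(\alpha,\beta)$-envelope on $B$, then $\ee(e^{\theta\eta};B)\le\exp(C\theta^2\alpha^2)$.

{\rm(ii)} Let each $H_i$ be balanced with $\ee H_i(0)=0$. Suppose that $\sup_k|H_i(k)|\le Y_i$, where $Y_i$ is defined on $\Omega_i$ and is an $(\alpha_i,\beta)$-envelope on $B_i\subset\Omega_i$. Then
$$
\ee\Big(\exp\Big(\theta\sum_iH_i(N_i)\Big);\ \bigcap_iB_i\Big)\le\exp\Big(C\theta^2\sum_i\alpha_i^2\Big).
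$$
\end{lem}
\begin{proof}
Put $G=\frac12\theta^2Y^2\exp(|\theta|Y\ii_B)$. For $|h|\le Y$ we have
\begin{equation}\label{maj}
0\le e^{\theta h}\ii_B\le1+\theta h+G .
\end{equation}
On $B$ this is Taylor's formula, and off $B$ it follows from $1+z+z^2/2\ge0$. Also $|\theta|Y\ii_B\le\theta^2\alpha^2+U/2$, and $\ee(U^4e^{U/2})\le C$ by \eqref{U}. Hence
$$
1+\ee G\le1+C\theta^2\alpha^2e^{\theta^2\alpha^2}\le\exp(C\theta^2\alpha^2).
$$
This proves (i). For (ii), multiply the inequalities \eqref{maj} over $i$, and apply Lemma \ref{prod} to the balanced processes $1+\theta H_i(k)+G_i$.
\end{proof}

The next three lemmas concern a single stack, and we drop the index $i$. Let $r=|A|$ and $p_*=\min_jp_j$. For $k\ge1$ put
$$
\delta_j(k)=\frac{S_j(k)}{kp_j}-1,\qquad \chi^2(k)=k\sum_jp_j\delta_j(k)^2 .
$$
In accordance with \eqref{cor}, let $\tc^2(0)=r-1$, $\tc^2(1)=\chi^2(1)$, and
$$
\tc^2(k)=\frac k{k-1}\big(\chi^2(k)-\delta_{\omega(k)}(k)\big)\qquad\text{for }k\ge2 .
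$$

\begin{lem}\label{bal}
For every admissible stack, the process $\tc^2(k)$ is balanced and has mean $r-1$.
\end{lem}
\begin{proof}
Condition on $S(k)=y$ with $k\ge1$, and put $Q=\sum_jy_j^2/p_j$, so that $\chi^2(k)=Q/k-k$. If $\omega(k+1)=j$, then
$$
\tc^2(k+1)=\frac{Q+y_j/p_j}{k}-k-1 .
$$
The average of this over $j$ with weights $p_j$ is $\chi^2(k)$. If $k\ge2$ and $\omega(k)=j$, then
$$
\tc^2(k)=\frac{Q-y_j/p_j}{k-1}-k .
$$
Its average with the weights $y_j/k$ from \eqref{back} is again $\chi^2(k)$. Finally, $\tc^2(1)=\chi^2(1)$ has mean $r-1=\tc^2(0)$.
\end{proof}

We shall choose an admissible stack along which $\tc^2(k)$ is almost constant. For this we need a version of Tusn\'ady's inequality. Let $F_k$ be the binomial distribution function with parameters $k$ and $q\in(0,1)$, and let $\Phi$ be the standard normal distribution function.

\begin{lem}\label{tus}
Let $Z$ be standard normal and $B(k)=\min\{x:F_k(x)\ge\Phi(Z)\}$. Then $B(k+1)-B(k)$ is Bernoulli with parameter $q$ and is independent of $B(k)$. Moreover,
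$$
\big|B(k)-kq-Z\sqrt{kq(1-q)}\big|\le1+Z^2 .
$$
\end{lem}
\begin{proof}
The first claim follows from $F_{k+1}(x)=(1-q)F_k(x)+qF_k(x-1)$. For the second, let $k\ge1$ and define, for real $y\in[0,k]$, the increasing function
$$
\zeta(y)=\operatorname{sgn}(y-kq)\left(2y\log\frac y{kq}+2(k-y)\log\frac{k-y}{k(1-q)}\right)^{1/2}.
$$
The inequality of Alfers and Dinges, proved in full by Zubkov and Serov \cite{ZS}, states that
$$
\Phi(\zeta(x))\le F_k(x)\le\Phi(\zeta(x+1)),\qquad x=0,\dots,k-1 .
$$
(The two bounds involving $\zeta(0)$ and $\zeta(k)$ reduce to $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$.) Let $z$ be the point of $[\zeta(0),\zeta(k)]$ nearest to $Z$, and let $y=\zeta^{-1}(z)$. The displayed inequalities give $|B(k)-y|\le1$.

Put $s=\sqrt{kq(1-q)}$. By Taylor's formula, $y-kq=zs'$, where $s'=\sqrt{kq'(1-q')}>0$ for some $q'$ between $q$ and $y/k$. Then $|s'^2-s^2|\le|y-kq|=|z|s'$, so $|s'-s|\le|z|$ and
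$$
|y-kq-sz|\le z^2 .
$$
This finishes the proof if $z=Z$. If $Z>\zeta(k)$, then $0\le y-kq\le sZ+Z^2$. Also $sZ\le Z^2$, because $\zeta(k)^2=2k\log(1/q)\ge s^2$. Hence $|y-kq-sZ|\le Z^2$. The case $Z<\zeta(0)$ is symmetric.
\end{proof}

We apply the dyadic scheme of Koml\'os, Major and Tusn\'ady \cite{KMT}, using the same normal variables for all sample sizes. Split $A$ into two parts whose cardinalities differ by at most one, and continue until only singletons remain. Let $\mathcal A$ be the family of the $r-1$ sets which are split. For $a\in\mathcal A$, let $a'$ and $a''$ be its two parts, and put $p(a)=\sum_{j\in a}p_j$ and $q_a=p(a')/p(a)$. Each part has at most two thirds of the elements of $a$, so
\begin{equation}\label{geo}
\sum_{a\in\mathcal A:\,j\in a}\frac1{p(a)}\le\frac2{p_*}\qquad\text{for every }j\in A .
\end{equation}
Let $Z_a$, $a\in\mathcal A$, be independent standard normal variables, and let $B_a$ be the process of Lemma \ref{tus} built from $Z_a$ and $q_a$. For $k\ge0$ define recursively
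$$
k_A=k,\qquad k_{a'}=B_a(k_a),\qquad k_{a''}=k_a-k_{a'},\qquad S_j(k)=k_{\{j\}} .
$$
When $k$ increases by one, a single extra unit travels from $A$ down to a singleton. So these vectors are the counts of a stack, which we call the \emph{dyadic stack}.

The event $\{S(k)=y\}$ is an intersection of independent events, one for each $a$, each of which prescribes one value of $B_a$. By Lemma \ref{tus}, given this event, the extra unit passes from $a$ to $a'$ with probability $q_a$, independently for different $a$. Hence the dyadic stack is admissible. Put $V=\sum_aZ_a^2$.

\begin{lem}\label{row}
For the dyadic stack, if $\mu=kp_*\ge1$ and $u\ge1$, then
$$
\pp\left(|\tc^2(k)-V|>C\sqrt{ru/\mu}+C\psi_\mu(u)\right)\le Cre^{-u}.
$$
\end{lem}
\begin{proof}
Write $\kappa=\kappa_\mu(u)$ and
$$
\delta_a=\frac{k_a}{kp(a)}-1,\qquad w_a=\frac{k_{a'}-k_aq_a}{\sqrt{kp(a)q_a(1-q_a)}} .
$$
We have $kw_a^2=k_{a'}^2/p(a')+k_{a''}^2/p(a'')-k_a^2/p(a)$. Summing gives the classical partition $\chi^2(k)=\sum_aw_a^2$ (cf.\ \cite{Lan}). Thus
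\begin{equation}\label{dec}
\chi^2(k)-V=\sum_a\eta_a+\sum_a\delta_a,\qquad \eta_a=w_a^2-Z_a^2-\delta_a .
\end{equation}
The variable $\sum_a\delta_a$ is a centred sample mean of the function of $j$ on the left of \eqref{geo}. This function has mean $r-1$, and hence variance at most $2r/p_*$. By Bernstein's inequality for the multinomial vector $S(k)$ and the usual chi-square tail bound, outside an event of probability $Cre^{-u}$ we have
\begin{equation}\label{good}
\max_j|\delta_j(k)|\le2\kappa,\qquad\Big|\sum_a\delta_a\Big|\le2\sqrt{\frac{ru}\mu}+\frac{2u}\mu,\qquad V\le C(r+u).
\end{equation}
Each $\delta_a$ is an average of the $\delta_j(k)$, so then also $\max_a|\delta_a|\le2\kappa$.

Reveal the $Z_a$ in an order in which every set precedes its parts. Then $\delta_a$ is predictable and $w_a^2$ has conditional mean $1+\delta_a$, so the $\eta_a$ are martingale differences. Since $kp(a)q_a(1-q_a)\ge\mu/2$, Lemma \ref{tus} gives
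$$
\big|w_a-\sqrt{1+\delta_a}\,Z_a\big|\le\sqrt{2/\mu}\,(1+Z_a^2).
$$
The variable $U_a=1+Z_a^2/2$ satisfies \eqref{U}, and we obtain
$$
|\eta_a|\le C\left(|\delta_a|U_a+\big(1+\sqrt{|\delta_a|}\big)\frac{U_a^{3/2}}{\sqrt\mu}+\frac{U_a^2}\mu\right)
\le C\big(|\delta_a|U_a+\psi_\mu(U_a)\big).
$$
Given the past, if $|\delta_a|\le2\kappa$, the right side is a $(C(|\delta_a|+\mu^{-1/2}),C\kappa)$-envelope on $\{U_a\le u\}$. Fix $0<\theta\le c/\kappa$. Applying Lemma \ref{expo}(i) successively, we get
$$
\ee\prod_a\Big[\exp\Big(\pm\theta\eta_a\ii\{|\delta_a|\le2\kappa\}-C\theta^2(\delta_a^2+\mu^{-1})\Big)\,\ii\{U_a\le u\}\Big]\le1 .
$$
By Markov's inequality, outside an event of probability $Cre^{-u}$,
$$
\Big|\sum_a\eta_a\Big|\le\frac u\theta+C\theta\Big(\sum_a\delta_a^2+\frac r\mu\Big).
$$
By the Cauchy--Schwarz inequality and \eqref{geo},
$$
\sum_a\delta_a^2\le\sum_a\frac1{p(a)}\sum_{j\in a}p_j\delta_j(k)^2\le\frac{2\chi^2(k)}\mu .
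$$
Put $\Delta=|\chi^2(k)-V|$. Combining these bounds with \eqref{dec} and \eqref{good} gives
$$
\Delta\le\frac u\theta+\frac{C\theta}\mu\,(r+u+\Delta)+2\sqrt{\frac{ru}\mu}+\frac{2u}\mu .
$$
Choose $\theta=c\min\{1/\kappa,\sqrt{u\mu/r}\}$ with $c$ small. Since $\kappa\mu\ge1$, the coefficient of $\Delta$ on the right is at most $1/2$. Also $\theta u/\mu\le\sqrt{u/\mu}\le\psi_\mu(u)$. Hence $\Delta\le C\sqrt{ru/\mu}+C\psi_\mu(u)$. Finally $k\ge r\mu\ge2$, and by \eqref{good}
$$
|\tc^2(k)-V|\le2\Delta+2\max_j|\delta_j(k)|+\frac{2V}k\le2\Delta+C\psi_\mu(u).\qedhere
$$
\end{proof}

We restore the index $i$. Given $\lambda\ge16$, put
$$
k_i=\Big\lceil\lambda\big/\min_jp_{ij}\Big\rceil,\qquad\text{so that}\qquad\{\Lambda_n\ge\lambda\}=\{N_i\ge k_i\text{ for all }i\}.
$$
On this event define, for $\tau\in\prod_iA_i$,
$$
D(\tau)=\sum_{i=1}^m\delta_{i\tau_i}(N_i).
$$
The main part of the correction is $D(T)$. Its terms may be of order $\lambda^{-1/2}$, and the last exits favour letters which have occurred too often. The following lemma shows that the terms nevertheless cancel.

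\begin{lem}\label{last}
For $\lambda\ge16$ and $s\ge1$,
$$
\pp\left(|D(T)|>C\Big(\frac m\lambda+\sqrt{\frac{ms}\lambda}+\frac s\lambda\Big),\ \Lambda_n\ge\lambda\right)\le3me^{-s}.
$$
\end{lem}
\begin{proof}
The statement concerns only the record, so we may use i.i.d.\ stacks.

\emph{Step 1: deterministic exits.} Fix $\tau$ and put $K_i(k)=\delta_{i\tau_i}(\max\{k,k_i\}-1)$. By \eqref{back}, $\ee(\delta_{ij}(k-1)\mid S_i(k))=\delta_{ij}(k)$. Hence $K_i$ is balanced, and it has mean zero. Since $(k_i-1)p_{ij}\ge\lambda/2$, inequality \eqref{bern} gives
\begin{equation}\label{doob}
\pp\Big(\sup_{k\ge k_i-1}|\delta_{ij}(k)|>2\kappa_\lambda(u)\Big)\le2e^{-u}.
\end{equation}
So $\sup_k|K_i(k)|\le2\kappa_\lambda(U_i)$ for some $U_i$ satisfying \eqref{U}. This bound is a $(4/\sqrt\lambda,2/\lambda)$-envelope on all of $\Omega_i$. By Lemma \ref{expo}(ii),
\begin{equation}\label{K}
\ee\exp\Big(\theta\sum_iK_i(N_i)\Big)\le\exp(C\theta^2m/\lambda),\qquad|\theta|\le\lambda/8 .
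\end{equation}
Moreover,
\begin{equation}\label{inc}
\delta_{ij}(k)-\delta_{ij}(k-1)=\frac1{kp_{ij}}\left(\ii\{\omega_i(k)=j\}-\frac{S_{ij}(k-1)}{k-1}\right),
\end{equation}
which is at most $1/\lambda$ in absolute value for $k\ge k_i$. Therefore
\begin{equation}\label{fixed}
\ee\big(e^{\theta D(\tau)};\Lambda_n\ge\lambda\big)\le\exp\big(C(|\theta|+\theta^2)m/\lambda\big),\qquad|\theta|\le\lambda/8 .
\end{equation}

\emph{Step 2: a bound on a total mass.} Fix a state $v$. Let $\mathcal X$ be the set of tables, with no empty row, of paths of length $n$ from $o$ to $v$. We may assume that $\mathcal X\ne\emptyset$. Let $\mathcal T$ be the set of $\tau\in\prod_iA_i$ such that iterating $i\mapsto\phi(i,\tau_i)$ leads from every state to $v$. Put
$$
\Pi(x)=\prod_i\pp(S_i(|x_i|)=x_i),\qquad g(\tau)=\prod_ip_{i\tau_i},\qquad \bar g=\sum_{\tau\in\mathcal T}g(\tau).
$$
We claim that
\begin{equation}\label{mass}
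\bar g\sum_{x\in\mathcal X}\Pi(x)\le1 .
\end{equation}
The event
$$
\{S_i(|x_i|)=x_i\text{ and }\omega_i(|x_i|+1)=\tau_i\text{ for all }i\}
$$
has probability $\Pi(x)g(\tau)$. It suffices to show that these events, for $(x,\tau)\in\mathcal X\times\mathcal T$, are disjoint. The argument is a form of the uniqueness in Wilson's cycle popping \cite{Wil}.

Suppose that the events for $(x,\tau)$ and $(x',\tau')$ both occur, with $|x_v|\le|x'_v|$. Let $I=\{i:|x_i|>|x_i'|\}$ and $y=x-x'$. Then $y_{ij}\ge0$ for $i\in I$ and $y_{ij}\le0$ for $i\notin I$. By \eqref{flow},
$$
\sum_{i\in I,\ \phi(i,j)\notin I}y_{ij}=\sum_{i\notin I,\ \phi(i,j)\in I}y_{ij}\le0 .
$$
So $\phi(i,j)\in I$ whenever $i\in I$ and $y_{ij}>0$. This applies to $j=\tau_i'$. As $\tau'\in\mathcal T$ and $v\notin I$, the set $I$ must be empty. Thus $x\le x'$. Both tables have total $n$, so $x=x'$, and then $\tau=\tau'$. This proves \eqref{mass}.

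\emph{Step 3: the true exits.} Let $\mathcal X_0$ be the set of $x\in\mathcal X$ with $\pp(N=x)\ge e^{-s}\bar g\,\Pi(x)$. By \eqref{mass},
$$
\pp(N\in\mathcal X\setminus\mathcal X_0)\le e^{-s}.
$$
If $N\in\mathcal X$, then $T\in\mathcal T$. For $x\in\mathcal X_0$ and $\tau\in\mathcal T$, Lemma \ref{rec}, \eqref{back} and the inequality $1+z\le e^z$ give
$$
\pp(N=x,T=\tau)\le\Pi(x)\prod_i\frac{x_{i\tau_i}}{|x_i|}\le\Pi(x)g(\tau)e^{D(\tau)}
\le e^s\,\pp(N=x)\,\frac{g(\tau)}{\bar g}\,e^{D(\tau)},
$$
where $D(\tau)$ is evaluated at the table $x$. Hence, by \eqref{fixed}, for $1\le\theta\le\lambda/16$,
\begin{align*}
\ee\big(e^{\pm\theta D(T)};N\in\mathcal X_0,\Lambda_n\ge\lambda\big)
&\le e^s\sum_{\tau\in\mathcal T}\frac{g(\tau)}{\bar g}\,\ee\big(e^{(1\pm\theta)D(\tau)};\Lambda_n\ge\lambda\big)\\
&\le\exp(s+C\theta^2m/\lambda).
\end{align*}
By Markov's inequality,
$$
\pp\left(|D(T)|>\frac{2s}\theta+\frac{C\theta m}\lambda,\ X_n=v,\ \Lambda_n\ge\lambda\right)\le3e^{-s}.
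$$
Take for $\theta$ the point of $[1,\lambda/16]$ nearest to $\sqrt{s\lambda/m}$, and sum over $v$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
Use independent dyadic stacks and put $W=\sum_iV_i$. This variable is chi-square with $d$ degrees of freedom. The record has the correct law, so $W$ can be attached to the original source by sampling it from its conditional law given the record.

Fix $\lambda\ge16$ with $\lambda\ge L$, and note that $L\ge1$. Put
$$
\sigma_i^2=\frac{d_iL+L^3}\lambda,\qquad\sigma^2=\sum_i\sigma_i^2,\qquad\text{so that}\qquad\varepsilon(t)=\sigma\sqrt t+\psi_\lambda(t).
$$
By Lemma \ref{bal}, the process
$$
H_i(k)=\tc_i^2(\max\{k,k_i\})-V_i
$$
is balanced and has mean zero.

We first bound $H_i^*=\sup_k|H_i(k)|$. Let $u\ge0$. For each $k\ge k_i$, apply Lemma \ref{row} with $u_k=u+2\log k+\log(C(d_i+1))$. For a suitable $C$, the exceptional probabilities add up to at most $e^{-u}$. Since $k_i\le2\lambda/p_{\min}$ and $d_i+1\le1/p_{\min}$, we have
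$$
u_k\le C(u+L)\big(1+\log(k/k_i)\big),\qquad k\min_jp_{ij}\ge\lambda k/k_i .
$$
Hence, with probability at least $1-e^{-u}$,
$$
H_i^*\le C\sqrt{d_i(u+L)/\lambda}+C\psi_\lambda(u+L)\le C_1\big(\sigma_i\sqrt{1+u}+\psi_\lambda(1+u)\big),
$$
where $C_1$ is absolute. In the last step we used $\psi_\lambda(L)\le2\sigma_i$, which follows from $L\le\lambda$. Let $U_i$ be the least $z\ge1$ with $H_i^*\le C_1(\sigma_i\sqrt z+\psi_\lambda(z))$. Then $U_i$ satisfies \eqref{U}. As $\sigma_i\ge\lambda^{-1/2}$, the variable $H_i^*$ is a $(C\sigma_i,C\kappa_\lambda(u))$-envelope on $\{U_i\le u\}$ for every $u\ge1$.

Now take $u=1+t+\log m$, so that $\pp(\max_iU_i>u)\le e^{-t}$. Let $c_1,\dots,c_m\in[0,1]$ be deterministic. Apply Lemma \ref{expo}(ii) to the processes $c_iH_i$, with $|\theta|=\min\{c/\kappa_\lambda(u),\sqrt t/\sigma\}$. Outside an event of probability $3e^{-t}$ we obtain
$$
\Big|\sum_ic_iH_i(N_i)\Big|\le C\sigma\sqrt t+Ct\kappa_\lambda(u).
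$$
Since $\kappa_\lambda$ is increasing and subadditive,
$$
t\kappa_\lambda(u)\le2\psi_\lambda(t)+t\kappa_\lambda(\log m)\le3\psi_\lambda(t)+\psi_\lambda(\log m),
$$
and $\psi_\lambda(\log m)\le C\sqrt{m/\lambda}\le C\sigma$. On $\{\Lambda_n\ge\lambda\}$ we have $H_i(N_i)=\tc^2_{n,i}-V_i$. Therefore
\begin{equation}\label{weight}
\pp\Big(\Big|\sum_ic_i(\tc^2_{n,i}-V_i)\Big|>C\varepsilon(t),\ \Lambda_n\ge\lambda\Big)\le3e^{-t}.
\end{equation}
The choice $c_i=1$ gives \eqref{main1}.

We turn to \eqref{main2}. On $\{\Lambda_n\ge\lambda\}$, definition \eqref{cor} gives
\begin{equation}\label{diff}
\chi_n^2=\tc_n^2+D(T)-\sum_i\frac{\tc^2_{n,i}}{N_i}.
\end{equation}
On this event $|\delta_{iT_i}(N_i)|\le(\chi^2_{n,i}/\lambda)^{1/2}\le\chi^2_{n,i}+1/\lambda$. Hence $\tc^2_{n,i}\ge-1$ and $|\tc^2_{n,i}|\le\tc^2_{n,i}+2$. Take $c_i=1/(d_i+1)$ in \eqref{weight}, and note that $\ee\exp(\frac14\sum_ic_iV_i)\le e^{m/2}$. We get
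\begin{equation}\label{rem}
\pp\Big(\sum_i\frac{|\tc^2_{n,i}|}{d_i+1}>C(m+t+\varepsilon(t)),\ \Lambda_n\ge\lambda\Big)\le4e^{-t}.
\end{equation}
Since $N_i\ge\lambda(d_i+1)$, outside the event in \eqref{rem} the last sum in \eqref{diff} is at most $Cm/\lambda+C\varepsilon(t)$ in absolute value.

Finally apply Lemma \ref{last} with $s=t+\log m$. We have $\log m\le\log\lambda+m/\lambda\le L+m/\lambda$, and therefore
$$
\sqrt{\frac{ms}\lambda}+\frac s\lambda\le C\frac m\lambda+C\varepsilon(t).
$$
Now \eqref{main2} follows from \eqref{main1} and \eqref{diff}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
By \eqref{con1}, Theorem \ref{thm1} applies eventually. In part (a), put $b=1$. For fixed $M\ge1$,
\begin{equation}\label{small}
\frac{\varepsilon(Mb^2)}{b\sqrt d}
=\left(\frac{M(L+mL^3/d)}\lambda\right)^{1/2}
+M^{3/2}\left(\frac{b^3}{\lambda\sqrt d}\cdot\frac b{\sqrt d}\right)^{1/2}
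+\frac{M^2b^3}{\lambda\sqrt d}\to0
\end{equation}
in both parts.

In part (a), it follows from \eqref{main1} that $(\tc_n^2-W)/\sqrt d\to0$ in probability. The distribution functions of $W/\sqrt d$, $d\ge1$, are uniformly equicontinuous, and this gives the claim.

In part (b), \eqref{main1}, \eqref{con3} and \eqref{small} give, for all $\eta>0$ and $M\ge1$,
$$
\limsup\frac1{b^2}\log\pp\big(|\tc_n^2-W|>\eta b\sqrt d\big)\le-M .
$$
So $(\tc_n^2-d)/(b\sqrt{2d})$ is exponentially equivalent to $(W-d)/(b\sqrt{2d})$. The latter satisfies the stated large deviation principle, by the moderate deviation theorem for i.i.d.\ sums. Exponential equivalence transfers it; see \cite[Theorems 3.7.1 and 4.2.13]{DZ}.

For $\chi_n^2$ we use \eqref{main2} instead. The additional term $m/\lambda$ is $o(b\sqrt d)$ by \eqref{con2} or \eqref{con4}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
Put $p=1/(r\lambda)$. Then $p_{\min}=p$, $k_i=r\lambda^2$ and $L=\log(r\lambda^2)$. We have $\lambda\to\infty$, $\log r=o(\lambda)$ and $mL^3/d=L^3/(r-1)\le C\log^3\lambda$, so \eqref{con1} holds. Since $m\le d$ and $\gamma>0$, we have $b/\sqrt d=O(1/\lambda)\to0$. Together with $\lambda/b^2\to\infty$, this gives $\lambda\sqrt d/b^3\to\infty$. In particular \eqref{small} holds.

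Generate the source from i.i.d.\ stacks, and fix $\eta\in(0,1/10)$. The total number $J$ of letters $0$ emitted is binomial with mean $np=2m\lambda$. Let $G$ be the event that
$$
|J-2m\lambda|\le2\eta m\lambda\qquad\text{and}\qquad|\delta_{ij}(k)|\le\eta\quad\text{for all }i,j\text{ and }k\ge k_i-1 .
$$
By \eqref{bern} and \eqref{doob}, $\pp(G^c)\le Cd\exp(-c\eta^2\lambda)$. Hence $b^{-2}\log\pp(G^c)\to-\infty$.

The walk goes round the cycle in one direction, so $|N_{i0}-J/m|\le1$ for every $i$. On $G$, for $\lambda\ge16$,
$$
N_{i0}\ge2(1-\eta)\lambda-1>(1+\eta)\lambda\ge S_{i0}(k_i).
$$
Thus $N_i>k_i$ for all $i$, and $G\subset\{\Lambda_n\ge\lambda\}$. This verifies the remaining hypothesis of Theorem \ref{thm2}. It also shows that, on $G$ and uniformly in $i$,
$$
N_ip=\frac{N_{i0}}{1+\delta_{i0}(N_i)}=2\lambda\big(1+O(\eta+\lambda^{-1})\big).
$$

For every $i\ne X_n$ the last exit is $T_i=0$. Let $K_i$ be the process from Step 1 of Lemma \ref{last} with $\tau_i=0$. By \eqref{inc}, on $G$,
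$$
\delta_{iT_i}(N_i)=K_i(N_i)+\frac{1+O(p)}{N_ip}\qquad\text{for }i\ne X_n .
$$
For $i=X_n$, both $|\delta_{iT_i}(N_i)|$ and $|K_i(N_i)|$ are at most $\eta$. Therefore, on $G$,
$$
D(T)=\sum_iK_i(N_i)+\frac m{2\lambda}\big(1+O(\eta+\lambda^{-1})\big)+O(1).
$$
By \eqref{K}, $|\sum_iK_i(N_i)|\le C\sqrt{mt/\lambda}+Ct/\lambda\le C\varepsilon(t)$ outside an event of probability $2e^{-t}$. Since now $N_i\ge\lambda^2(d_i+1)$, inequality \eqref{rem} bounds the last sum in \eqref{diff} by $C(m+t+\varepsilon(t))/\lambda^2$. Together with \eqref{main1}, this gives
$$
\Big|\chi_n^2-W-\frac m{2\lambda}\Big|\le C(\eta+\lambda^{-1})\frac m\lambda+C\varepsilon(t)+C
$$
outside an event of probability $Ce^{-t}+\pp(G^c)$.

Take $t=Mb^2$ and divide by $b\sqrt{2d}$. By \eqref{small}, the right side becomes at most $C\gamma\eta+o(1)$. Since $\eta$ and $M$ are arbitrary, the difference
$$
\frac{\chi_n^2-d}{b\sqrt{2d}}-\left(\gamma+\frac{W-d}{b\sqrt{2d}}\right)
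$$
tends to zero in probability if $b=1$, and superexponentially at speed $b^2$ if $b\to\infty$. As $d\to\infty$, both conclusions follow.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Pearson} K. Pearson, On the criterion that a given system of deviations from the probable in the case of a correlated system of variables is such that it can be reasonably supposed to have arisen from random sampling. \emph{Philos. Mag.} (5) \textbf{50} (1900), 157--175.
\end{thebibliography}

\end{document}
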